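# Sharp Bounds for Conditional Quantile Trajectories from Longitudinal Snippets under Steady-State Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Longitudinal snippets record each subject briefly, at an unknown stage of a long process. Existing methods obtain long-term distributions from such data by assuming a form of dependence over time. We determine what can be inferred without such an assumption, for monotone processes sampled in steady state. For level and slope data with regular conditional slope quantiles, we characterize the closure of the set of trajectory laws that agree with the data by a convex order condition at each level. The sharp bounds for conditional quantile trajectories solve two explicit autonomous differential equations, driven by tail means of the slope. Under mild path regularity, the quantile differential equation of Dawson and Müller gives all the true conditional quantiles if and only if the paths are affine time changes of one curve. For any number of equally spaced visits, with increments bounded away from zero, a hinge loss formula gives exact bounds for tail means of the number of visits spent between two levels. These bounds are also asymptotically sharp for quantiles when the snippet law is compatible with a mixing process. For bounded level and slope data we obtain finite sample confidence bounds that allow centered noise in the slopes and bounded departures from steady state.

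KEY WORDS: Accelerated longitudinal study, autonomous differential equation, convex order, monotonic process, partial identification, passage time.

## 1. INTRODUCTION

Studies of slow processes can often follow a participant for only a small part of the time that the process takes. In Alzheimer's disease, moreover, the time of onset is unknown, so the records cannot be aligned by age. What remains for each subject is essentially a level $X=Y(T)$ and a slope $Z=Y'(T)$ of a monotone trajectory $Y$ at an unobserved time $T$. The scientific questions concern the long run: how long it takes to pass from one level to another, and how much this time varies between patients.

For a single curve, Abramson and Müller (1994) and Vittinghoff et al. (1994) proposed to regress slope on level and integrate. The same device is used for amyloid accumulation (Villemagne et al. 2013). Dawson and Müller (2018) moved from one curve to a population. Their ideal target is the $\alpha$-quantile $q_{\alpha,x}(s)$ of $Y(T+s)$ given $Y(T)=x$. They estimate the solution of $z'=\xi_\alpha(z)$, where $\xi_\alpha$ is the conditional slope quantile, and identify it with $q_{\alpha,x}$ under the assumption that the latter also solves an autonomous equation.

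Methods for fragments with observed times rely on Markov or Gaussian diffusion models (Delaigle and Hall 2016; Zhou and Müller 2024), or on conditions on the covariance (Descary and Panaretos 2019; Delaigle et al. 2021). Waghmare and Panaretos (2022) describe all completions of a partially known covariance. We know of no corresponding description of the possible trajectory distributions when time is unobserved.

We give such a description for steady-state sampling, the usual assumption for prevalent cohorts (Keiding 1991). Under a regularity condition on the slope quantiles, Theorem 1 characterizes all limits of trajectory laws that reproduce the law of $(X,Z)$. Theorem 2 gives the sharp bounds for $q_{\alpha,x}$. They require two changes to the equation of Dawson and Müller: the quantile is replaced by a tail mean, and its index drifts with the level. Theorem 3 shows that, for sufficiently regular paths, the unchanged equation is correct for all $\alpha$ and $x$ only when $Y(t)=f(Bt+C)$ for a fixed curve $f$. Theorem 4 treats any number of equally spaced visits, and Theorem 5 gives confidence bounds for level and slope data.

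The closest mathematical work concerns sums of variables with known marginals and unknown dependence. The comonotone sum is largest in convex order (Meilijson and Nádas 1979; see Pass 2013 for a continuum of marginals). For many summands, worst-case quantiles approach worst-case tail means (Puccetti et al. 2013; Embrechts et al. 2015; Wang and Wang 2015). For identical marginals, the possible laws of the average fill out a convex order lower set (Mao and Wang 2015). Theorems 1 and 2 rest on the same mechanism. Our contributions there are the reduction of the snippet problem to it, the result for entire smooth paths, and the treatment of the conditioning on $Y(T)=x$.

Bounds under overlapping marginals were studied by Embrechts and Puccetti (2010), and Doan et al. (2015) gave linear programs for worst-case tail means. In Theorem 4 the position of a window in the sequence is unknown, and we also prove an asymptotic equivalence of quantile and tail mean bounds for overlapping windows.

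Section 2 introduces the model and the bounds, and Section 3 their estimation. The results are stated in Section 4, followed by examples in Section 5 and a discussion in Section 6. Proofs are in the Supplement.

## 2. DYNAMIC MODELING OF PASSAGE TIMES

### 2.1. Basic Model

After a change of sign and scale, let $Y$ be a strictly increasing process that traverses the range of levels $\mathcal J=[0,1]$. Let $\theta(u)$ be the time at which it reaches $u$. We assume that $\theta$ has a positive continuous derivative $W$ on $\mathcal J$, which we call the *pace*. The pace is the reciprocal of the slope, and the passage time from $x$ to $y$ is
$$\tau(x,y)=\int_x^yW(u)\,du .$$
The *snippet law* is the law of $(X,Z)$ given $X\in\mathcal J$. Snippets outside $\mathcal J$ are not used. We require:

*(A1)* $T$ is independent of $Y$, and its density equals a positive constant on an interval that almost surely contains $[\theta(0),\theta(1)]$.

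*(A2)* The conditional quantile $\xi_\alpha(u)$ of $Z$ given $X=u$ is positive and continuous in $(\alpha,u)\in[0,1]\times\mathcal J$, and strictly increasing in $\alpha$.

A process of the above kind is *compatible* if it satisfies (A1) and has exactly the given snippet law. No sample size can distinguish two compatible processes.

Assumption (A1) expresses steady state, and some restriction on $T$ is unavoidable. Indeed, let $T_0$ be independent and uniform on a long interval. The process $Y(T_0+t)$, sampled at an independent time in $[0,\varepsilon]$, has the same snippet law as $Y$, and it can be altered at will after time $\varepsilon$.

Define the mean slope, the Lorenz curve of the slopes and its inverse by
$$g(u)=\int_0^1\xi_\gamma(u)\,d\gamma,\qquad L_u(\alpha)=\frac1{g(u)}\int_0^\alpha\xi_\gamma(u)\,d\gamma,\qquad \alpha_p(u)=L_u^{-1}(p).$$
Put $w_u(p)=1/\xi_{\alpha_p(u)}(u)$. This function is continuous in $(u,p)$ and strictly decreasing in $p$.

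**Lemma 1.** *Under (A1) and (A2), a continuous process $W$ is the pace of a compatible process if and only if, for every $u$, $W(u)$ is distributed as $w_u(R)$ with $R$ uniform on $(0,1)$. The conditional law of a compatible trajectory given $X=x$ is $P_x$, where $dP_x=g(x)W(x)\,dP$.*

The weight appears because slow subjects stay longer near each level. In traffic theory it accounts for the difference between space-mean and time-mean speeds (Wardrop 1952).

There are thus two natural targets. The *cross-sectional trajectory* $q_{\alpha,x}(s)$ of Dawson and Müller is the $\alpha$-quantile of $Y(\theta(x)+s)$ under $P_x$. The *cohort trajectory* $q^\circ_{\alpha,x}(s)$ is its $\alpha$-quantile under $P$, which corresponds to aligning all complete curves at level $x$. In both cases we use the smallest quantile.

### 2.2. Tail Mean Trajectories

For $0<p<1$, define a slow and a fast gradient function,
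$$\xi^S_p(u)=\frac1{\alpha_p(u)}\int_0^{\alpha_p(u)}\xi_\gamma(u)\,d\gamma,\qquad 
\xi^F_p(u)=\frac1{1-\alpha_p(u)}\int_{\alpha_p(u)}^1\xi_\gamma(u)\,d\gamma .$$
The *tail mean trajectories* $z^S_{p,x}$ and $z^F_{p,x}$ are the solutions of
$$\frac{dz}{ds}=\xi_p^S(z)\qquad\text{and}\qquad\frac{dz}{ds}=\xi_p^F(z),\qquad z(0)=x. \tag{1}$$
They are unique, because the gradient functions are positive and continuous. The substitution $r=L_u(\gamma)$ gives
$$g(u)\int_0^pw_u(r)\,dr=\alpha_p(u). \tag{2}$$
Hence the times at which the two trajectories reach $y$ are
$$t^S_p(x,y)=\frac1p\int_x^y\!\int_0^pw_u(r)\,dr\,du,\qquad 
t^F_p(x,y)=\frac1{1-p}\int_x^y\!\int_p^1w_u(r)\,dr\,du . \tag{3}$$

### 2.3. Snippets with Several Visits

Suppose now that $k+1\ge2$ visits are made, one time unit apart. We describe a subject by a sequence $(Y_j)_{j\in\mathbb Z}$ with $Y_{j+1}-Y_j\ge c$ for a constant $c>0$. Levels are not rescaled here. A continuous trajectory gives such a sequence when it is read on a grid with a uniform random phase.

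In steady state, the law of the observed window $v=(v_0,\dots,v_k)$ is proportional, on the sampled range, to
$$\mu(A)=E\sum_j1\{(Y_j,\dots,Y_{j+k})\in A\}.$$
The constant of proportionality is known, since $\mu(v_0\le u<v_1)=1$ for every $u$. In this setting a random sequence is *compatible* if it has the same $\mu$.

Fix $x<y$. The target is $N=\#\{j:x<Y_j\le y\}$, which differs from the passage time by less than one. Its mean is $M=\mu(x<v_0\le y)$.

Call an increasing $k$-tuple a *state*. A state is *early*, *inner* or *late* if its first coordinate lies in $(-\infty,x]$, $(x,y]$ or $(y,\infty)$, respectively. A window leads from the state $v^-=(v_0,\dots,v_{k-1})$ to the state $v^+=(v_1,\dots,v_k)$. With $\mathcal E=\{v:v_0\le y,\ v_1>x\}$, define
$$H(p)=\inf_h\Big\{p\,h_\infty+\int_{\mathcal E}\big[1(v_0>x)-h(v^+)+h(v^-)\big]_+\,d\mu(v)\Big\}. \tag{4}$$
The infimum is over bounded measurable functions $h$ that vanish on early states and equal a constant $h_\infty$, also free, on late states. One may view $h$ as a clock that assigns a time to each state. The integral penalizes windows in which more time passes than the clock records.

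## 3. ESTIMATION

We return to level and slope data. Let $(X_i,Z_i^*)$, $i=1,\dots,n$, be independent snippets, where $Z_i^*$ is a possibly noisy slope. We assume, for known $\Gamma\ge1$ and $K$:

*(B1)* Assumption (A1) holds, except that the density of $T$ may vary by a factor of at most $\Gamma$ on the interval in question.

*(B2)* $|Z^*|\le K$ and $E(Z^*\mid X,Z)=Z$.

Fix $V\ge1$, and let $\mathcal W$ be the set of functions $\omega:\mathcal J\to[0,V]$ with total variation at most $V$. For $0<\delta<1$ put
$$\hat Q_\pm(\omega)=\frac1n\sum_{i=1}^n1(x<X_i\le y)\big[\pm\{1-\omega(X_i)Z_i^*\}\big]_+,\qquad 
\varepsilon_n=\frac{(1+VK)\{12+\sqrt{2\log(6/\delta)}\}}{\sqrt n}.$$
With $\bar Z$ the mean of the $Z_i^*$, define
$$\hat t^S_p=\inf_{\omega\in\mathcal W}\Big\{\int_x^y\omega+\frac{\Gamma\{\hat Q_+(\omega)+\varepsilon_n\}}{p(\bar Z-\varepsilon_n)}\Big\},\qquad
\hat t^F_p=\sup_{\omega\in\mathcal W}\Big\{\int_x^y\omega-\frac{\Gamma\{\hat Q_-(\omega)+\varepsilon_n\}}{(1-p)(\bar Z-\varepsilon_n)}\Big\}. \tag{5}$$
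If $\bar Z\le\varepsilon_n$, set $\hat t^S_p=\infty$ and $\hat t_p^F=0$.

Both problems are convex. They use the variational form of a tail mean (Rockafellar and Uryasev 2000). As with the dual bounds of Ji et al. (2023), a poor choice of $\omega$ widens the interval but does not invalidate it.

## 4. THEORETICAL RESULTS

Write $A\le_{cx}B$ if $E\phi(A)\le E\phi(B)$ for all convex $\phi$. A trajectory is determined on $\mathcal J$, up to its unknown time origin, by the function $\tau(0,\cdot)$. The first result describes the possible laws of this function.

**Theorem 1.** *Assume (A1) and (A2). A law on $C(\mathcal J)$ is a weak limit of laws of $\tau(0,\cdot)$ under compatible processes if and only if it is the law of $\int_0^\cdot\tilde W(u)\,du$ for a measurable process $\tilde W$ with*
$$\tilde W(u)\le_{cx}W(u)\quad\text{for almost every }u\in\mathcal J. \tag{6}$$
*If $\xi$ is of class $C^j$ in $(\alpha,u)$, the approximating trajectories can be taken of class $C^{j+1}$.*

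The mean passage time is always identified, since $E\tau(x,y)=\int_x^ydu/g(u)$ by (2). This gives the curve of Abramson and Müller an exact meaning in heterogeneous populations. On the other hand, the deterministic pace $\tilde W=1/g$ satisfies (6). However dispersed the observed slopes are, they are consistent with a population whose members follow nearly the same curve.

**Theorem 2.** *Assume (A1) and (A2), and let $0<\alpha<1$ and $0\le x<1$. As $Y$ ranges over the compatible processes, the closure of the set of values of $q_{\alpha,x}(s)$ is*
$$\big[z^S_{p_1,x}(s),\ z^F_{p_2,x}(s)\big],\qquad p_1=L_x(\alpha),\quad p_2=1-L_x(1-\alpha).$$
*The closure of the set of values of $q^\circ_{\alpha,x}(s)$ is $[z^S_{\alpha,x}(s),z^F_{\alpha,x}(s)]$. Each statement holds for all $s$ for which the upper endpoint lies in $\mathcal J$. Each endpoint curve is the uniform limit of the corresponding quantile trajectories of one sequence of compatible processes.*

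These intervals have positive length for every $s>0$, so the conditional quantiles are never identified by level and slope alone. We next determine when they equal the trajectories $z_{\alpha,x}$ of Dawson and Müller, which solve $z'=\xi_\alpha(z)$ with $z(0)=x$.

**Theorem 3.** *Assume (A1) and (A2), and that the total variation of $W$ has finite expectation. Then the following are equivalent.*

*(i) $q_{\alpha,x}(s)=z_{\alpha,x}(s)$ for all $0<\alpha<1$, $0\le x<1$ and all $s$ with $z_{\alpha,x}(s)<1$.*

*(ii) While in $\mathcal J$, $Y(t)=f(Bt+C)$ for a fixed function $f$ and random variables $B>0$ and $C$.*

A more general model assumes only that the *rank* $R(u)=w_u^{-1}(W(u))$ of each subject is constant. By (2), the $\alpha$-quantile of the rank under $P_x$ is then $p=L_x(\alpha)$, so $q_{\alpha,x}$ solves $z'=\xi_{\alpha_p(z)}(z)$. By Lemma 1, level and slope data can never refute this model. If curvature is also observed, it is the only case in which the trajectory law is identified.

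**Proposition 1.** *Assume (A1) and (A2). Let $\xi$ be $C^1$ with $\partial_\alpha\xi>0$, and let $W$ be $C^1$ with uniformly bounded derivative. The law of $(X,Z,Y''(T))$ determines the law of $W$, among compatible processes with Lipschitz pace, if and only if the rank is almost surely constant.*

The next result concerns snippets of positive length. For a compatible sequence and $x\le u\le y$, let $\sigma(u)$ be its first state whose first coordinate exceeds $u$. Let $\beta(D)$ be the supremum, over $x\le u\le y-D$, of the total variation distance between the law of $(\sigma(u),\sigma(u+D))$ and the product of its marginals.

**Theorem 4.** *In the setting of Section 2.3, let $k\ge1$, $0<p<1$ and $\ell=y-x$.*

*(i) The maximum of $\int_{1-p}^1F_N^{-1}(r)\,dr$ over compatible sequences is attained and equals $H(p)$. Consequently every $(1-p)$-quantile of $N$ lies in*
$$\Big[\frac{M-H(p)}{1-p},\ \frac{H(p)}p\Big]. \tag{7}$$

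*(ii) Let $1\le D\le\ell$, and let $\beta$ belong to any one compatible sequence. For each endpoint of (7), there is a compatible sequence for which all $(1-p)$-quantiles of $N$ are within*
$$C\big\{\sqrt{\ell D}+\ell\sqrt{\beta(D)}\big\}$$
*of that endpoint. The constant $C$ depends only on $p$ and $c$.*

As $\ell\to\infty$, the error is $o(\ell)$ if $\beta(D)\to0$ uniformly in $\ell$. It is $O(\sqrt{\ell\log\ell})$ if the decay is geometric. The true process need not mix. It suffices, for example, that the Markov chain built from the snippet law does, since that chain is always compatible.

**Theorem 5.** *Under (B1) and (B2), with probability at least $1-\delta$, the interval $[\hat t_p^F,\hat t_p^S]$ contains every $(1-p)$-quantile of $\tau(x,y)$, simultaneously for all $x<y$ in $\mathcal J$ and all $0<p<1$.*

*Suppose in addition that (A2) holds, $\Gamma=1$, $Z^*=Z$ and $\varepsilon_n\le EZ/4$. Then on the same event, for every $p$ such that $u\mapsto w_u(p)$ belongs to $\mathcal W$,*
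$$\sup_{x<y}\big\{|\hat t^S_p-t^S_p|+|\hat t^F_p-t^F_p|\big\}\le\frac{C\varepsilon_n}{p(1-p)},$$
*where $C$ depends only on $V$, $K$ and $EZ$.*

Coverage needs no smoothness of the snippet law. Since $q^\circ_{p,x}(s)\le y$ exactly when $P\{\tau(x,y)\ge s\}\ge p$, inverting (5) in $y$ gives a simultaneous band for the cohort trajectories.

## 5. EXAMPLES

### 5.1. The Exponential Process

The simulation of Dawson and Müller uses $Y(t)=\exp\{-b(t+1)\}$, with $b$ uniform on $(0.3,0.5)$ and $T$ uniform on $(0.5,9.5)$. On the scale $-\log Y$, assumptions (A1) and (A2) hold for levels between $0.75$ and $3.15$. The process has the form in Theorem 3, so their target is the correct one in this example.

The snippets in this range do not reveal that form. By (3), the decay rate of the cohort median is bounded only by
$$0.1/\log(4/3)\approx0.348\qquad\text{and}\qquad 0.1/\log(5/4)\approx0.448 .$$
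These are nearly the true quartile rates, $0.35$ and $0.45$.

At a given horizon, no rapid oscillation is needed to reach the lower bound. Let the rank of each subject in the slower half move once up and down through $(0,1/2)$ between levels $x$ and $y$, at constant speed and with uniform random phase. The snippet law is unchanged, and all these subjects have passage time exactly $t^S_{1/2}(x,y)$.

### 5.2. Exchangeable Increments

In Section 2.3, suppose that $\mu$ is invariant under shifts of level and that the $k$ increments of a window are bounded and exchangeable. Let the end-to-end slope $Z=(v_k-v_0)/k$ have a continuous, strictly increasing quantile function $\xi_\alpha$. Define $g$, $\alpha_p$, $\xi_p^S$ and $\xi_p^F$ from it, and write $\xi=\xi_{\alpha_p}$. Under $\mu$, the level $v_0$ has constant density $1/g$.

By exchangeability, the restriction of $\mu$ to $\{Z\le\xi\}$ is a flow of mass $p$ in the sense of the Supplement. Formula (10) there gives $H(p)\ge\ell\alpha_p/g$.

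Conversely, in (4) take $h_\infty=\ell/\xi$, and on inner states let $h$ be the mean of the coordinates minus $x$, divided by $\xi$. Then $h(v^+)-h(v^-)=Z/\xi$ when both states are inner. The remaining windows have mass at most two and a bounded integrand. Therefore
$$H(p)\le \frac{p\ell}\xi+\frac\ell gE(1-Z/\xi)_++O(1)=\frac{\ell\alpha_p}g+O(1).$$
Up to $O(1)$, the interval (7) is thus $[\ell/\xi_p^F,\ell/\xi_p^S]$, as given by (1) for the end-to-end slope. The intermediate visits do not change it to first order.

The mixing term in Theorem 4(ii) cannot be dropped. For linear trajectories with a random slope and $k=2$, every compatible sequence is linear with the same slope distribution. The quantiles of $N$ are then identified up to $O(1)$, while (7) has length of order $\ell$.

## 6. DISCUSSION

In steady state, level and slope determine the mean time to reach a given stage, and they determine its quantiles only up to the tail mean bounds. Any narrower conclusion comes from an assumption on how individual speeds persist. Reporting the trajectories (1) beside a model-based estimate shows how much that assumption contributes.

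We have assumed that levels are measured without error and that all subjects traverse the range under study. Sharpness in Theorems 1 and 2 refers to paths with no prescribed bound on curvature, and such a bound could narrow the intervals. We do not claim that the error in Theorem 4(ii) is optimal, and the constants in (5) are conservative for small samples.

## SUPPLEMENT: PROOFS

Probability spaces are enlarged by independent random variables when needed.

***Proof of Lemma 1:*** By (A1) and the substitution $t=\theta(u)$, there is a constant $\lambda>0$ such that, for all measurable $\Psi\ge0$,
$$E\{\Psi(X,Y)\mid X\in\mathcal J\}=\lambda\int_0^1E\{W(u)\Psi(u,Y)\}\,du. \tag{8}$$
Since $Z=1/W(X)$, for bounded continuous $\psi$ and almost every $u$ we obtain
$$f_X(u)\,E\{Z\psi(1/Z)\mid X=u\}=\lambda E\psi(W(u)).$$
Taking $\psi=1$ gives $f_Xg=\lambda$, and hence
$$E\psi(W(u))=\int_0^1\psi\{1/\xi_\gamma(u)\}\frac{\xi_\gamma(u)}{g(u)}\,d\gamma=\int_0^1\psi(w_u(r))\,dr .$$
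Both sides are continuous in $u$, so this holds everywhere. Dividing the integrand of (8) by $f_X$ gives $P_x$, which is the weakly continuous version of the conditional law.

Conversely, a continuous process with these marginals is bounded above and away from zero. Put $\theta(u)=\int_0^uW$, extend $\theta$ increasingly beyond $\mathcal J$, and take $T$ uniform on a long interval. By (8), the snippet law depends only on the marginals of $W$. ∎

**Lemma 2.** *Divide $\mathcal J$ into equal intervals $I_1,\dots,I_m$, and fix $x\in\mathcal J$. Let $R_0,\dots,R_m$ be uniform variables with any joint law. There is a compatible pace $W_m$ with $W_m(x)=w_x(R_0)$ such that, outside a fixed set of length at most $1/m$, $W_m(u)=w_u(R_i)$ for $u\in I_i$. It is $C^j$ if $\xi$ is.*

***Proof:*** Let $R(u)=R_0$ on a small interval around $x$, and otherwise $R(u)=R_i$ on $I_i$. Choose a deterministic $C^\infty$ function $\psi$ that equals $\pi/2$ near each break point of $R$, and that vanishes at $x$ and outside small neighborhoods of the break points. Let $\Phi$ be the standard normal distribution function and $\zeta$ an independent standard normal variable. Put
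$$R^*(u)=\Phi\big\{\cos\psi(u)\,\Phi^{-1}(R(u))+\sin\psi(u)\,\zeta\big\}.$$
This process has $C^\infty$ paths and uniform marginals. By Lemma 1, $W_m(u)=w_u(R^*(u))$ is a compatible pace. Since $\partial_\alpha L_u>0$, the function $w$ is as smooth as $\xi$. ∎

***Proof of Theorem 1:*** We use two standard facts (Shaked and Shanthikumar 2007, Section 3.A). Let $b$ be bounded and strictly decreasing, and let $R$ be uniform.

- A variable $U$ satisfies $U\le_{cx}b(R)$ if and only if the means agree and $E(U;A)\le\int_0^{P(A)}b$ for all events $A$.
- In that case $U$ and $R$ can be coupled so that $E\{b(R)\mid U\}=U$ (Strassen 1965).

For necessity, note that compatible paces are uniformly bounded. Every weak limit therefore has Lipschitz paths, with a measurable derivative $\tilde W$. For convex $\phi$ and an interval $I$, Jensen's inequality gives
$$E\phi\Big(\frac1{|I|}\int_IW\Big)\le\frac1{|I|}\int_IE\phi(W(u))\,du .$$
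The right side is the same for all compatible processes, so the inequality persists with $\tilde W$ on the left. Shrinking $I$ to $u$ gives (6), by Lebesgue's differentiation theorem, Fubini's theorem and bounded convergence.

For sufficiency, put $U_i=m\int_{I_i}\tilde W$ and $b_i(r)=m\int_{I_i}w_u(r)\,du$. Integrating the first fact over $I_i$ shows that $U_i\le_{cx}b_i(R)$. By the second fact, there are uniform variables $R_1,\dots,R_m$, conditionally independent given $\tilde W$, with $E\{b_i(R_i)\mid\tilde W\}=U_i$. Take $W_m$ from Lemma 2, with any $x$ and $R_0$. Since (6) makes $\tilde W$ essentially bounded,
$$\sup_u\Big|\int_0^u(W_m-\tilde W)\Big|\le\max_{j\le m}\Big|\frac1m\sum_{i\le j}\{b_i(R_i)-U_i\}\Big|+O(1/m).$$
By Kolmogorov's maximal inequality, applied conditionally on $\tilde W$, the right side is $O_p(m^{-1/2})$. ∎

***Proof of Theorem 2:*** Write $\tau=\tau(x,y)$, and note that $Y(\theta(x)+s)\le y$ if and only if $\tau\ge s$. By Lemma 1, every event $A$ satisfies
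$$\int_{1-P(A)}^1w_u\le E\{W(u);A\}\le\int_0^{P(A)}w_u .$$
Integrating over $u$ and using (3), the mean of $\tau$ on an event of probability $p$ is at most $t_p^S$. Its mean on an event of probability $1-p$ is at least $t_p^F$. Hence
$$P(\tau\ge s)<p\quad\text{for }s>t^S_p,\qquad P(\tau<t_p^F)<1-p. \tag{9}$$
Taking $p=\alpha$ gives the bounds for $q^\circ$.

If $x\le y<z^S_{p_1,x}(s)$, then (9) and (2) give
$$P_x(\tau\ge s)<g(x)\int_0^{p_1}w_x=\alpha .$$
If $y=z^F_{p_2,x}(s)$, they give
$$P_x(\tau<s)<g(x)\int_0^{1-p_2}w_x=1-\alpha .$$
These are the bounds for $q$.

For sharpness, let $R$ be uniform. We consider three choices of a probability measure $P^*$, an initial rank $R_0$ and a number $p$:

- $P^*=P$, $R_0=R$ and $p=\alpha$;
- $dP^*=g(x)w_x(R_0)\,dP$, $R_0=R$ and $p=p_1$;
- $dP^*=g(x)w_x(R_0)\,dP$, $R_0=1-R$ and $p=p_2$.

In each case $P^*$ is equivalent to $P$, and $P^*(R\le p)=\alpha$ by (2).

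Fix $0\le r_1<p<r_2\le1$. If $R\notin(r_1,r_2)$, set $R_i=R$ for all $i\ge1$. Otherwise draw the $R_i$ independently and uniformly from $(r_1,r_2)$. Each $R_i$ is uniform, so Lemma 2 gives compatible paces $W_m$. In the last two cases, their measure $P_x$ equals $P^*$ for every $m$.

As in the preceding proof, the passage time $\tau_m(x,y)$ converges in probability. On $\{r_1<R<r_2\}$ its limit is
$$t^*(y)=\frac1{r_2-r_1}\int_x^y\!\int_{r_1}^{r_2}w_u(r)\,dr\,du,$$
and elsewhere it is $\int_x^yw_u(R)\,du$. The limit is at least $t^*(y)$ when $R<r_2$, and at most $t^*(y)$ when $R>r_1$.

For $s>0$, let $y^*$ solve $t^*(y^*)=s$. Then $z^S_{p,x}(s)<y^*<z^F_{p,x}(s)$, and
$$\liminf_mP^*\{\tau_m(x,y)\ge s\}\ge P^*(R<r_2)>\alpha\quad\text{for }y>y^*,$$
$$\limsup_mP^*\{\tau_m(x,y)\ge s\}\le P^*(R\le r_1)<\alpha\quad\text{for }y<y^*.$$
The quantiles therefore converge to $y^*$.

The point $y^*$ depends continuously on $(r_1,r_2)$. It tends to $z^S_{p,x}(s)$ as $(r_1,r_2)\to(0,p)$, and to $z^F_{p,x}(s)$ as $(r_1,r_2)\to(p,1)$. The first case thus yields the whole interval for $q^\circ$. The other two yield intervals that both contain the solution of $z'=g(z)$ at time $s$. Since $p_1<p_2$ and both tail mean trajectories increase with $p$, their union is the stated interval for $q$.

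The construction does not depend on $s$. Pointwise convergence of monotone functions to a continuous limit is uniform on compact intervals, so a diagonal argument proves the last assertion. ∎

***Proof of Theorem 3:*** Put $U(u)=g(u)W(u)$. Since $EW=1/g$, statement (ii) holds if and only if $U$ is almost surely constant in $u$. In that case one can take $f'=g(f)$ and $B=1/U$.

Suppose that $U$ is constant. Then $P_x$ does not depend on $x$. If $b_\alpha$ is the $\alpha$-quantile of $B$ under this measure, then $\xi_\alpha=b_\alpha g$. Both trajectories in (i) equal $f\{f^{-1}(x)+b_\alpha s\}$.

Now assume (i). Fix $x<y<1$ and put $t_\alpha=\int_x^ydu/\xi_\alpha(u)$. Since $q_{\alpha,x}$ is nondecreasing,
$$P_x\{\tau(x,y)\ge s\}\ge\alpha\iff q_{\alpha,x}(s)\le y\iff s\le t_\alpha .$$
Under $P_x$, the mean of $\tau(x,y)$ is therefore $\int_0^1t_\alpha\,d\alpha$. The substitution $r=L_u(\alpha)$ gives $\int_0^1d\alpha/\xi_\alpha(u)=g(u)EW(u)^2$, so
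$$g(x)\int_x^yE\{W(x)W(u)\}\,du=\int_x^yg(u)EW(u)^2\,du .$$
Differentiating in $y$ and multiplying by $g(y)$ gives $E\{U(x)U(y)\}=EU(y)^2$. Equivalently,
$$E\{U(y)-U(x)\}^2=EU(x)^2-EU(y)^2 .$$
The right side is additive over intervals. For every partition $(u_i)$ of $[x,y]$ we thus have
$$E\{U(y)-U(x)\}^2=E\sum_i\{U(u_{i+1})-U(u_i)\}^2\le E\Big[\mathrm{TV}(U)\max_i|U(u_{i+1})-U(u_i)|\Big],$$
where TV denotes total variation. The process $U$ is bounded and continuous. Also $E\,\mathrm{TV}(U)<\infty$, because $\mathrm{TV}(1/g)\le E\,\mathrm{TV}(W)$. By dominated convergence the right side tends to zero with the mesh. Hence $U$ is constant. ∎

***Proof of Proposition 1:*** We have $Y''(T)=-W'(X)/W(X)^3$. By (8), a compatible process reproduces the law of $(X,Z,Y''(T))$ if and only if it reproduces the law of $(R(u),R'(u))$ for almost every $u$. If the true rank is constant, every such process with Lipschitz pace has $R'=0$ almost everywhere. Its pace is then $w_u(R)$ for a single uniform variable $R$.

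Conversely, suppose that the law of $W$ is determined, and fix $0<u<1$. Keep the laws of the rank process before and after $u$, but make the two parts conditionally independent given $R(u)$. The new process has Lipschitz pace and produces the same observations, so it has the same law as the original.

Its left and right derivatives at $u$ are therefore equal, and they are conditionally independent given $R(u)$. It follows that $R'(u)$ is a function of $R(u)$. Since $E\phi(R(u))$ does not depend on $u$, differentiation gives $E\{\phi'(R(u))R'(u)\}=0$ for all $\phi\in C^1$. Thus $R'(u)=0$ almost surely, and continuity of $R'$ completes the proof. ∎

For Theorem 4 we use a version of the path decomposition of network flows (Ford and Fulkerson 1962). A *flow* is a finite measure $\nu$ on $\mathcal E$ whose images under $v\mapsto v^-$ and $v\mapsto v^+$ agree on inner states. Its *mass* is $|\nu|=\nu(v_0\le x)=\nu(v_1>y)$.

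A *crossing* is a chain of consecutive windows that leads from an early state, through inner states, to a late state. Every trajectory has exactly one crossing. For a finite measure $\Pi$ on crossings, let $\nu_\Pi(A)$ be the $\Pi$-integral of the number of windows in $A$. Whenever it is finite, $\nu_\Pi$ is a flow with the same mass as $\Pi$, and $\nu_\Pi(v_0>x)=\int N\,d\Pi$. In particular, the restriction of $\mu$ to $\mathcal E$, again written $\mu$, is a flow of mass one.

**Lemma 3.** *(a) Every flow $\nu\le\mu$ equals $\nu_\Pi$ for some $\Pi$. (b) If $\nu_\Pi\le\mu$, there is a compatible sequence whose crossing has a law that dominates $\Pi$ as a measure.*

***Proof:*** (a) Draw the first window from $\nu$ restricted to $\{v_0\le x\}$. From each inner state, draw the next window from the conditional law of $\nu$ given $v^-$.

Let $\pi$ be the common image of $\nu$ on inner states, $\pi_0$ the measure of inner states reached by the first window, and $G$ the transition kernel restricted to inner states. The flow condition says that $\pi=\pi_0+\pi G$. Each step raises the first coordinate by at least $c$, so $\pi G^j=0$ for $j>\ell/c$. Iteration gives $\pi=\sum_j\pi_0G^j$. Thus $\pi$ is the occupation measure of the chain, and its window measure is $\nu$.

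(b) Apply (a) to the flow $\mu-\nu_\Pi$ and add the result to $\Pi$. This gives a random crossing with window measure $\mu$ on $\mathcal E$. The laws of its first and last states are determined by $\mu$. Attach a past and a future, drawn from their conditional laws under the original process given these respective states. Every window outside $\mathcal E$ lies within the past together with the first state, or within the future together with the last state. The resulting sequence is therefore compatible. ∎

***Proof of Theorem 4:*** (i) The quantity $\int_{1-p}^1F_N^{-1}$ is the largest value of $\int N\,d\Pi$ over measures $\Pi$ of mass $p$ dominated by the law of the crossing. By Lemma 3, it suffices to prove
$$H(p)=\max\{\nu(v_0>x):\ \nu\text{ a flow},\ \nu\le\mu,\ |\nu|=p\}. \tag{10}$$
For $0\le\chi\le1$ in $L^\infty(\mu)$, and $h$ as in (4), put
$$\mathcal L(\chi,h)=p\,h_\infty+\int_{\mathcal E}\chi(v)\{1(v_0>x)-h(v^+)+h(v^-)\}\,d\mu .$$
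This function is affine in each argument, weak-star continuous in $\chi$, and continuous in $h$ for the supremum norm. The set of $\chi$ is convex and weak-star compact, and the set of $h$ is convex. Under these conditions the minimax theorem of Sion (1958) gives
$$\max_\chi\inf_h\mathcal L=\inf_h\max_\chi\mathcal L .$$
The right side is (4). On the left, put $d\nu=\chi\,d\mu$. Varying $h$ on inner states gives $-\infty$ unless $\nu$ is a flow. Varying $h_\infty$ gives $-\infty$ unless its mass is $p$. When both conditions hold, $\mathcal L=\nu(v_0>x)$. This proves (10). A quantile lies between the means of its two tails, which gives (7).

(ii) Write $\beta=\beta(D)$ and $\eta=D+\ell\beta$. Call the sequence that defines $\beta$ the reference sequence. We prove the bound $C\sqrt{\ell\eta}$. Since $N\le\ell/c+1$, we may assume that $\eta/\ell$ is below a small constant depending on $p$. Put $m=\lfloor\sqrt{\ell/\eta}\rfloor$. Then $2mD<\ell$, and each of $\ell/m$, $mD$ and $m\ell\beta$ is at most $2\sqrt{\ell\eta}$.

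For a flow $\nu\le\mu$ of positive mass, let $t(\nu)=\nu(v_0>x)/|\nu|$. We first construct a compatible sequence with
$$P\big\{|N-t(\nu)|\le C\sqrt{\ell\eta}\big\}\ge|\nu|-2m\beta. \tag{11}$$

*Step 1: Balancing the blocks.* Let $P_\nu$ be the law of crossings from Lemma 3(a), normalized to mass one. Divide $(x,y]$ into $m$ blocks $(a_i,b_i]$ of equal length, separated by gaps of length $2D$, with $a_1=x$ and $b_m=y$. The $i$th *piece* of a crossing consists of the states $\sigma(a_i)$ and $\sigma(b_i)$ and the $N_i$ windows with $v_0\in(a_i,b_i]$. The first piece also includes the initial window. We have $0\le N_i\le r$, where $r=\ell/(mc)+1$.

If two variables each take values in an interval of length $r$, so does their sum under the countermonotone coupling. Indeed, the sum is then a nondecreasing plus a nonincreasing function of one uniform variable, each with oscillation at most $r$. By induction we can couple the pieces, each with its law under $P_\nu$, so that $\sum_iN_i$ is almost surely within $r$ of its mean.

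*Step 2: Joining the pieces.* The coupled pieces need not fit together. We join them through independent intermediate states, an idea borrowed from randomized routing (Valiant and Brebner 1981).

Let $\rho_u$ be the image under $v\mapsto v^+$ of $\mu$ restricted to $\{v_0\le u<v_1\}$. This is the law of $\sigma(u)$ for every compatible sequence. Under $P_\nu$, the law of $\sigma(u)$ is at most $\rho_u/|\nu|$. At the midpoint $b_i+D$ of each gap, draw a state from $\rho_{b_i+D}$, independently of everything else. The two end states of each half gap $(u,u+D]$ then have a joint law that is at most $(\rho_u\otimes\rho_{u+D})/|\nu|$.

Let $\Lambda_u$ be the law of $(\sigma(u),\sigma(u+D))$ for the reference sequence. Let $\kappa_u\le1$ be the density of $\Lambda_u\wedge(\rho_u\otimes\rho_{u+D})$ with respect to $\rho_u\otimes\rho_{u+D}$. Accept the pair of end states with probability $\kappa_u$. The probability of rejection is at most
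$$\frac1{|\nu|}\int(1-\kappa_u)\,d(\rho_u\otimes\rho_{u+D})\le\frac\beta{|\nu|}.$$
Moreover, $|\nu|$ times the law of the pair on the event of acceptance is at most $\Lambda_u$. If the pair is accepted, join its states by windows drawn from the conditional law of the reference sequence given these states. The measure of the inserted windows, multiplied by $|\nu|$, is then at most $\mu$ on $\{u<v_0\le u+D\}$.

*Step 3: Completion.* Let $\Pi$ be $|\nu|$ times the law of the joined crossing, restricted to the event that all pairs are accepted. Its mass is at least $|\nu|-2m\beta$. The initial window, the blocks and the half gaps involve disjoint ranges of $v_0$, so $\nu_\Pi\le\mu$.

The gaps contribute between $0$ and $m(2D/c+1)$ to $N$, under both $\Pi$ and $P_\nu$. Hence, $\Pi$-almost everywhere,
$$|N-t(\nu)|\le r+m(2D/c+1)\le C\sqrt{\ell\eta}.$$
Lemma 3(b) now gives (11).

*Step 4: The endpoints.* Let $\nu^*$ attain (10), and put $\varepsilon=(2m\beta+1/\ell)/\min(p,1-p)$. Then $\varepsilon\le3\sqrt{\eta/\ell}/\min(p,1-p)<1$. The flow $\nu=(1-\varepsilon)\nu^*+\varepsilon\mu$ satisfies
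$$|\nu|>p+2m\beta,\qquad |t(\nu)-H(p)/p|\le C\varepsilon\ell .$$
By (11), some compatible sequence has $P\{N\ge H(p)/p-C\sqrt{\ell\eta}\}>p$. Together with (7), this proves the assertion for the upper endpoint. For the lower endpoint, replace $\nu^*$ by the flow $\mu-\nu^*$, which has mass $1-p$ and $t(\mu-\nu^*)=\{M-H(p)\}/(1-p)$. ∎

***Proof of Theorem 5:*** Under (B1), formula (8) holds with an additional random factor in $[1,\Gamma]$ inside the expectation on the right. In particular, $EZ^*=EZ\le\Gamma\lambda$. Put $Q_\pm=E\hat Q_\pm$ and $a=\int_x^y\omega$. Jensen's inequality, applied conditionally on $(X,Z)$, gives
$$Q_\pm(\omega)\ge\lambda\int_x^yE[\pm\{W(u)-\omega(u)\}]_+\,du\ge\lambda E[\pm(\tau-a)]_+ .$$
A $(1-p)$-quantile $t$ of $\tau$ satisfies $P(\tau\ge t)\ge p$ and $P(\tau\le t)\ge1-p$. By Markov's inequality,
$$a-\frac{\Gamma Q_-(\omega)}{(1-p)EZ}\le t\le a+\frac{\Gamma Q_+(\omega)}{p\,EZ}. \tag{12}$$
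Coverage follows once we show that, with probability at least $1-\delta$,
$$|\bar Z-EZ|\le\varepsilon_n,\qquad\sup_{x,y,\omega}|\hat Q_\pm(\omega)-Q_\pm(\omega)|\le\varepsilon_n. \tag{13}$$

Let $e_i$ be independent random signs. As functions on the line, $1_{(x,y]}$ and $\omega1_{(x,y]}$ have total variation at most $2$ and $3V$. Order the $X_i$, sum by parts, and apply Doob's $L^2$ inequality to the partial sums of $e_i$ and of $e_iZ_i^*$. This gives
$$E\sup_{x,y,\omega}\sum_ie_i1(x<X_i\le y)\{1-\omega(X_i)Z_i^*\}\le(4+6VK)\sqrt n .$$
The positive part is 1-Lipschitz. By symmetrization and contraction (Boucheron et al. 2013, Chapter 11), each of the four one-sided suprema in (13) therefore has mean at most $12(1+VK)/\sqrt n$.

The summands lie in $[0,1+VK]$. By the bounded differences inequality, each supremum exceeds $\varepsilon_n$ with probability at most $\delta/6$. Hoeffding's inequality gives the same bound for each tail of $\bar Z$. This proves (13).

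Under the additional assumptions, $\lambda=EZ$ and $Q_+(\omega)=\lambda\int_x^yE\{W(u)-\omega(u)\}_+\,du$. For every real $b$,
$$b+\frac1pE\{W(u)-b\}_+\ge\frac1p\int_0^pw_u ,$$
with equality at $b=w_u(p)$. The infimum over $\mathcal W$ of the right side of (12) is therefore $t_p^S$. In the same way, the supremum of the left side is $t_p^F$. On the event (13), and for $\varepsilon_n\le EZ/4$,
$$0\le\frac{\hat Q_\pm+\varepsilon_n}{\bar Z-\varepsilon_n}-\frac{Q_\pm}{EZ}\le C\varepsilon_n$$
uniformly in $x$, $y$ and $\omega$. Substitution in (5) completes the proof. ∎
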